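# Dwell Times for Abstractions of Infinite Linear Networks: Periodic Fronts on Chains, Undecidability on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical discrete-time linear switched subsystems on the lattice $\mathbb Z^d$, coupled to their nearest neighbors and tied to a continuous abstraction by a given linear interface. Suppose that every frozen topology admits a simulation function comparable to a power of the state mismatch. We ask whether such functions still exist when the subsystems switch independently, each with a sufficiently long dwell time. For finite networks the answer is always yes. On an infinite chain, we prove that it is yes if and only if the mismatch decays, at a common exponential rate, along all periodic travelling fronts of switching. For rational data this gives a decision procedure that terminates except at one critical rate. On grids of dimension $d\ge2$, we prove that fronts do not suffice and that the question is undecidable. This holds even if the subsystems only open and close their incoming links and every frozen topology removes the mismatch in three steps. A chain of swing equations illustrates a destabilizing front.

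## I. Introduction

Controllers for power grids, platoons and similar networks are often designed on a simplified model, called an abstraction, and then transferred to the concrete system through an interface. A simulation function [1] certifies the transfer by bounding the distance between the two output trajectories. For a large network, the constants in this certificate should not depend on the number of subsystems.

Sharifi, Swikir, Noroozi and Zamani [2], [3] obtain such certificates by passing to an infinite network in which every subsystem has its own switching signal. Their small-gain condition is sufficient under arbitrary switching. Line breakers, however, operate rarely, and a single linear switched system with stable modes is stable once the switching is slow [4], [5]. The same holds for a finite network: if each of $N$ switches has dwell time $\tau$, the network has average dwell time $\tau/N$. This argument gives nothing for $N=\infty$. Dwell-time results for interconnections, such as [6], [7], add a small-gain condition and are again only sufficient.

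This leads to the following question. *If every frozen topology of an infinite network admits a simulation function, when does a dwell time imposed on each subsystem separately preserve one, and can this be determined from the subsystem matrices?*

We study it for identical linear subsystems on $\mathbb Z^d$, with the interface of [2] and simulation functions comparable to a power of the state mismatch. An elementary argument reduces the question to whether $\rho_\infty<1$. Here $\rho_\infty$ is the worst growth rate of the mismatch when each switch operates at most once. Our two main results show that this rate behaves very differently on chains and on grids.

- For $d=1$, whenever $\rho_\infty$ exceeds the frozen rate, it is the supremum of the rates of periodic travelling fronts (Theorem IV.2). No positivity or invertibility is assumed, and strips of any width are covered. For rational data and stable frozen topologies, an algorithm then settles the question unless $\rho_\infty=1$ (Corollary IV.5).
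- For $d\ge2$, no algorithm distinguishes $\rho_\infty=0$ from $\rho_\infty\ge2$, even if all frozen topologies are deadbeat. The least dwell time has no computable bound, and the formula for chains fails (Theorem IV.6).

The first result is an analogue of the Berger–Wang formula [8]. The operator version of that formula [9], [10] does not apply directly. Our operators do not in general form a precompact set, and a time-periodic signal in which each switch operates at most once is constant. We first confine the mismatch to a path by taking differences of switching signals, and then use the ergodic results of [10]. The step that closes the path into a periodic one resembles Jeandel's proof that the speed and entropy of a one-tape Turing machine are computable [11].

The second result rests on the undecidability of the infinite snake problem, due to Adleman, Kari, Kari and Reishus [12]. The undecidability results [14], [15] for finite-dimensional linear switched systems concern the boundary of stability, and the joint spectral radius of finitely many matrices can be computed to any accuracy by [8]. On a grid, even approximating the rate is impossible.

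*Notation:* We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for operator norms, and $r(\cdot)$ for the spectral radius. For an operator $G$ on $\ell^2(\mathbb Z^d,\mathbb R^n)$ with blocks $G_{ab}\in\mathbb R^{n\times n}$, we put $[G]:=\sup_{a,b}\|G_{ab}\|$. Translations are denoted by $(Z^Le)_i:=e_{i+L}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_+$ that vanish at zero.

## II. System Description

Each node $i\in\mathbb Z^d$ carries $q\ge1$ switches, so its mode lies in a finite set $S=S_1\times\dots\times S_q$. A *topology* is an element of $S^{\mathbb Z^d}$, and a *signal* is a map $\sigma:\mathbb Z\to S^{\mathbb Z^d}$. With $J:=\{-1,0,1\}^d\setminus\{0\}$, the concrete network $\Sigma$ consists of the subsystems

$$
\begin{aligned}
x_i(k+1)&=A_{\sigma_i(k)}x_i(k)+\sum_{j\in J}D^j_{\sigma_i(k)}y_{i+j}(k)+B_{\sigma_i(k)}u_i(k),\\
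y_i(k)&=C_{\sigma_i(k)}x_i(k),
\end{aligned}\tag{1}
$$

where $x_i\in\mathbb R^n$. The states and inputs of the network lie in $\ell^2$. The abstract network $\hat\Sigma$ has the same form and the same signal, and its symbols carry hats.

As in [2], we assume that there are matrices $P,Q_s,T^j_s$ with

$$
A_sP=P\hat A_s-B_sQ_s,\qquad D^j_s=P\hat D^j_s-B_sT^j_s,\qquad C_sP=\hat C_s\tag{2}
$$

for all $s\in S$ and $j\in J$. In mode $s$, node $i$ uses the interface

$$
u_i=K_s(x_i-P\hat x_i)+Q_s\hat x_i+R_s\hat u_i+\sum_{j\in J}T^j_s\hat y_{i+j}.
$$

By (2), the mismatch $e_i:=x_i-P\hat x_i$ satisfies $e(k+1)=\mathcal A_{\sigma(k)}e(k)+\mathcal B_{\sigma(k)}\hat u(k)$, where for a topology $s$

$$
\begin{aligned}
(\mathcal A_se)_i&=(A_{s_i}+B_{s_i}K_{s_i})e_i+\sum_{j\in J}D^j_{s_i}C_{s_{i+j}}e_{i+j},\\
(\mathcal B_s\hat u)_i&=(B_{s_i}R_{s_i}-P\hat B_{s_i})\hat u_i .
\end{aligned}
$$

We allow $q>1$ so that several subsystems can be grouped into one node while keeping their own switches. In this way $d=1$ includes strips and spatially periodic chains with couplings of any finite range.

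Let $\Phi_\sigma(k,l):=\mathcal A_{\sigma(k-1)}\cdots\mathcal A_{\sigma(l)}$. The block $(a,b)$ of $\mathcal A_s$ depends only on $s_a$ and $s_b$, and it vanishes unless $a-b\in\{-1,0,1\}^d$. This gives the following locality property.

**(L)** The block $(a,b)$ of $\Phi_\sigma(k,l)$ is a sum over walks from $b$ to $a$ with $k-l$ steps in $\{-1,0,1\}^d$. Each term depends only on the modes, at times $l,\dots,k-1$, of the nodes that its walk visits.

In particular, summing over diagonals gives

$$
[\Phi_\sigma(k,0)]\le\|\Phi_\sigma(k,0)\|\le(2k+1)^d\,[\Phi_\sigma(k,0)].\tag{3}
$$

The same bounds hold on every $\ell^p$, so the rates defined below do not depend on the choice $p=2$.

## III. Abstractions under Dwell-Time Switching

A switch *operates* at time $k$ if its positions at times $k-1$ and $k$ differ. For $\tau\in\mathbb N$, let $\mathcal S_\tau$ be the set of signals in which any two operations of the same switch are at least $\tau$ steps apart. Let $\mathcal S_\infty:=\bigcap_\tau\mathcal S_\tau$. In these signals each switch operates at most once. For $\tau\in\mathbb N\cup\{\infty\}$, define

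$$
\rho_\tau:=\lim_{k\to\infty}\sup_{\sigma\in\mathcal S_\tau}\|\Phi_\sigma(k,0)\|^{1/k},\qquad
\rho_{\rm fr}:=\lim_{k\to\infty}\sup_s\|\mathcal A_s^k\|^{1/k}.
$$

By submultiplicativity, both limits exist and equal the infima over $k$. Clearly $\rho_{\rm fr}\le\rho_\infty\le\rho_\tau$.

To exploit a dwell time, a simulation function must know which switches have operated recently. We therefore index it by the *history* $\xi_\sigma(k):=(\sigma(k-\tau+1),\dots,\sigma(k))$.

**Definition III.1.** Functions $V_\xi(x,\hat x)$ are *simulation functions with dwell time* $\tau\in\mathbb N$ if there are $\underline\alpha,\overline\alpha,b>0$, $\lambda\in(0,1)$ and $\gamma\in\mathcal K$ such that

$$
\begin{gathered}
\underline\alpha|e|^b\le V_\xi(x,\hat x)\le\overline\alpha|e|^b,\\
V_{\xi'}(x^+,\hat x^+)\le(1-\lambda)V_\xi(x,\hat x)+\gamma(|\hat u|).
\end{gathered}
$$

These inequalities are required for all $x,\hat x,\hat u$ and all $\xi=\xi_\sigma(k)$, $\xi'=\xi_\sigma(k+1)$ with $\sigma\in\mathcal S_\tau$. Here $x^+,\hat x^+$ are the successor states under the topology $\sigma(k)$ and the interface. If such functions exist, we call $\tau$ *admissible*.

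Since $y_i-\hat y_i=C_{\sigma_i}e_i$, the lower bound implies the output bound required in [2]. The quadratic functions constructed there satisfy both bounds when the subsystems are identical.

**Proposition III.2.** A dwell time $\tau$ is admissible if and only if $\rho_\tau<1$. Moreover,

$$
\rho_\infty\le\rho_\tau\le\sup_{\sigma\in\mathcal S_\infty}\|\Phi_\sigma(\tau,0)\|^{1/\tau}.\tag{4}
$$

Hence an admissible dwell time exists if and only if $\rho_\infty<1$.

*Proof.* If $\tau$ is admissible, taking $\hat x=0$ and $\hat u=0$ gives $\underline\alpha\|\Phi_\sigma(k,0)\|^b\le\overline\alpha(1-\lambda)^k$ on $\mathcal S_\tau$. Thus $\rho_\tau<1$.

For the converse we use the usual construction of a Lyapunov norm (cf. [16]). Take $\beta\in(\rho_\tau,1)$ and put

$$
|e|_\xi:=\sup\{\beta^{-k}|\Phi_\sigma(k,0)e| : k\ge0,\ \sigma\in\mathcal S_\tau,\ \xi_\sigma(0)=\xi\}.
$$

This is a norm, and $|e|\le|e|_\xi\le c|e|$ with $c$ independent of $\xi$. A violation of the dwell time is visible within $\tau+1$ consecutive instants. Hence, if two signals of $\mathcal S_\tau$ have the same history at some time, the past of one can be joined to the future of the other. It follows that $|\mathcal A_{\sigma(k)}e|_{\xi'}\le\beta|e|_\xi$ for $\xi,\xi'$ as in the definition. So $V_\xi:=|e|_\xi$ works, with $b=1$, $\lambda=1-\beta$ and a linear $\gamma$.

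Finally, every signal in $\mathcal S_\tau$ agrees at times $0,\dots,\tau-1$ with a signal in $\mathcal S_\infty$. This proves (4), whose right-hand side tends to $\rho_\infty$. ∎

The same argument shows that a frozen topology $s$ has a simulation function of this kind exactly when $r(\mathcal A_s)<1$. Our question therefore concerns networks with the following property.

**Assumption III.3.** Every topology $s$ satisfies $r(\mathcal A_s)<1$.

This is equivalent to $\rho_{\rm fr}<1$. Indeed, let $s^*$ contain a translate of every finite pattern of modes, as in [17]. Then $[\mathcal A_{s^*}^k]=\sup_s[\mathcal A_s^k]$ by (L), so $r(\mathcal A_{s^*})=\rho_{\rm fr}$ by (3).

**Remark III.4.** The difficulty comes from uncoordinated switching. Suppose that $\|\mathcal A_s^k\|\le c\beta^k$ for all $s,k$, with $\beta<1$, and choose $h$ with $(2h+1)^dc^2\beta^h<1$. Suppose also that any two operations at nodes within sup-distance $2h$ are either simultaneous or at least $h$ steps apart. By (L), each block of $\Phi_\sigma(k+h,k)$ is then a block of some $\mathcal A_{s'}^{h-t}\mathcal A_s^t$. By (3), the mismatch decays exponentially when $\hat u=0$.

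## IV. Existence of Admissible Dwell Times

We first introduce the simplest signals that can destroy a simulation function although each switch operates at most once.

**Definition IV.1.** A signal $\sigma\in\mathcal S_\infty$ is a *front* with period $(L,N)\in(\mathbb Z^d\setminus\{0\})\times\mathbb N$ if only finitely many switches operate at each time and

$$
\sigma_{i+L}(k+N)=\sigma_i(k)\quad\text{for all }i,k.
$$

Its *monodromy operator* is $\mathcal M_\sigma:=Z^L\Phi_\sigma(N,0)$, and its *rate* is $\rho(\sigma):=r(\mathcal M_\sigma)^{1/N}$.

Periodicity gives $\mathcal M_\sigma^l=Z^{lL}\Phi_\sigma(lN,0)$. Thus $\rho(\sigma)$ is the growth rate of the mismatch along $\sigma$, and $\rho(\sigma)\le\rho_\infty$.

### A. Chains

In this subsection $d=1$. A front is then determined by its period and the signals of $|L|$ consecutive nodes. It therefore has a finite description, and the finiteness condition in Definition IV.1 holds automatically.

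**Theorem IV.2.** For $d=1$,

$$
\rho_\infty=\max\Big\{\rho_{\rm fr},\ \sup_{\sigma\text{ a front}}\rho(\sigma)\Big\}.\tag{5}
$$

In particular, under Assumption III.3, an admissible dwell time exists if and only if $\sup_\sigma\rho(\sigma)<1$.

We use three known results, numbered as in the arXiv version of [10].

**(F1)** (Schreiber; Sturman and Stark; see [10, Thm. 3.1].) Let $\theta$ be a continuous self-map of a compact metric space $\Omega$. Let $f_M:\Omega\to[-\infty,\infty)$ be upper semicontinuous, with $f_{M+M'}\le f_M+f_{M'}\circ\theta^M$. Then

$$
\lim_{M\to\infty}\tfrac1M\sup_\Omega f_M=\sup_\mu\inf_M\tfrac1M\int f_M\,d\mu,
$$

where $\mu$ ranges over the $\theta$-invariant Borel probability measures.

**(F2)** (Morris [10, Thm. 1.5].) Let $H_l(\omega)$ be a measurable cocycle of real square matrices over a probability-preserving map, with $\log^+\|H_1\|$ integrable. Then almost surely

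$$
\limsup_{l\to\infty}\tfrac1l\log r(H_l)=\lim_{l\to\infty}\tfrac1l\log\|H_l\|.
$$

**(F3)** (Shulman and Turovskii [9]; in this form [10, Thm. 1.3].) Let $\mathsf A$ be a finite set of bounded operators on a Banach space, and let $\mathsf A^l$ be its products of length $l$. Write $\|G\|_f$ for the distance from $G$ to the finite-rank operators, and put

$$
\hat\varrho:=\lim_l\max_{G\in\mathsf A^l}\|G\|^{1/l},\quad
\varrho_f:=\lim_l\max_{G\in\mathsf A^l}\|G\|_f^{1/l},\quad
\varrho_r:=\limsup_l\max_{G\in\mathsf A^l}r(G)^{1/l}.
$$

Then $\hat\varrho=\max\{\varrho_f,\varrho_r\}$.

The main device is the following. Fix $h\in\mathbb N$, divide time into the *windows* $I_m:=\{mh,\dots,(m+1)h-1\}$, and put $U_m(\sigma):=\Phi_\sigma((m+1)h,mh)$. To *hold* node $i$ in window $m$ means to replace $\sigma_i(k)$ by $\sigma_i(mh)$ for all $k\in I_m$. This only postpones operations to the start of the next window. Hence any collection of holdings preserves $\mathcal S_\infty$. Define

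$$
\Delta_{m,i}(\sigma):=U_m(\sigma)-U_m(\sigma\text{ with node }i\text{ held in window }m).
$$

This operator is zero unless a switch of node $i$ operates in $I_m$. Let $\iota$ embed $\mathbb R^{n(2h+1)}$ into $\ell^2$ as the nodes $-h,\dots,h$. Then $E_i:=Z^{-i}\iota\iota^*Z^i$ projects onto the nodes within distance $h$ of $i$. By (L), the walks that avoid $i$ cancel in the difference, so

$$
\Delta_{m,i}(\sigma)=E_i\,\Delta_{m,i}(\sigma)\,E_i.\tag{6}
$$

Suppose that some windows are *marked* and that each marked window $m$ carries a node $p_m$. We then write

$$
W_m:=\begin{cases}\Delta_{m,p_m}(\sigma)&\text{if }m\text{ is marked},\\ U_m(\sigma)&\text{otherwise.}\end{cases}\tag{7}
$$

A *test* consists of integers $h,M\ge1$, a front $\sigma$ with period $(L,Mh)$, and such a marking of the windows $0,\dots,M-1$. We require that window $0$ is marked and that $p_0=0$. The *value* of the test is

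$$
\big(2^{-M}r(H)\big)^{1/(Mh)},\qquad\text{where } H:=\iota^*Z^LW_{M-1}\cdots W_0\,\iota .
$$

Note that $H$ is a finite matrix. The next two lemmas show that tests bound $\rho_\infty$ from below, and that these bounds are sharp when $\rho_\infty>\rho_{\rm fr}$.

**Lemma IV.3.** The value of a test is at most $\rho_\infty$. If it exceeds a number $\beta\ge\rho_{\rm fr}$, then some front has rate greater than $\beta$.

*Proof.* Let $v$ be the value and put $\mathcal H:=Z^LW_{M-1}\cdots W_0$. By (6), $\mathcal H=\mathcal H\iota\iota^*$. Hence $\iota^*\mathcal H^l\iota=H^l$ for all $l$, and $r(\mathcal H)\ge r(H)$.

For a set $\eta$ of marked windows, let $\sigma^\eta$ be $\sigma$ with node $p_m$ held in window $m$ for each $m\in\eta$. Put $\mathcal M_\eta:=Z^L\Phi_{\sigma^\eta}(Mh,0)$. Expanding the differences gives

$$
\mathcal H=\sum_\eta(-1)^{|\eta|}\mathcal M_\eta ,
$$

with at most $2^M$ terms. So the set $\mathsf A:=\{\mathcal M_\eta\}$ satisfies $\hat\varrho\ge2^{-M}r(\mathcal H)\ge v^{Mh}$.

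Every product $\mathcal M_{\eta_{l-1}}\cdots\mathcal M_{\eta_0}$ is the monodromy operator of a front $\sigma'$ with period $(lL,lMh)$. To obtain $\sigma'$ from $\sigma$, hold node $p_m+aL$ in window $m+aM$ for all $a\in\mathbb Z$ and all $m\in\eta_{a\bmod l}$. Therefore $\hat\varrho\le\rho_\infty^{Mh}$, which proves the first claim.

Only finitely many switches of $\sigma'$ operate during one period. By (L), the operator $\Phi_{\sigma'}(lMh,0)-\mathcal A_{\sigma'(0)}^{lMh}$ has finite rank. Hence $\varrho_f\le\rho_{\rm fr}^{Mh}$. If $v>\beta\ge\rho_{\rm fr}$, then (F3) gives $\varrho_r=\hat\varrho>\beta^{Mh}$, so one of the fronts $\sigma'$ has rate greater than $\beta$. ∎

**Lemma IV.4.** If $\rho_{\rm fr}<\beta<\rho_\infty$, then some test has value greater than $\beta$.

*Proof.* Choose $h$ so large that, with $\phi:=\beta^h$,

$$
\sup_s\|\mathcal A_s^h\|\le\phi,\qquad \frac{\rho_\infty^h}{8h+2}>2\phi.\tag{8}
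$$

Let $\Omega$ be the set of triples $\omega=(\sigma,p,\varepsilon)$ such that:

- $\sigma\in\mathcal S_\infty$;
- $p\in\mathbb Z^{\mathbb Z}$ is a path with $p_0=0$ and $|p_{m+1}-p_m|\le2h$;
- $\varepsilon\in\{0,1\}^{\mathbb Z}$, and $\sigma$ is constant in time on $I_m$ whenever $\varepsilon_m=0$.

Window $m$ is marked if $\varepsilon_m=1$, and $W_m(\omega)$ is given by (7). By (8), $\|W_m\|\le\phi$ for unmarked $m$. Also $\|W_m\|\le c$ for all $m$ and $\omega$, with some constant $c\ge1$.

The space $\Omega$ is compact and metrizable in the product topology. Define $\theta\omega:=(\sigma',p',\varepsilon')$ by

$$
\sigma'_i(k):=\sigma_{i+p_1}(k+h),\qquad p'_m:=p_{m+1}-p_1,\qquad\varepsilon'_m:=\varepsilon_{m+1}.
$$

Then $\theta$ is a homeomorphism, and $W_m(\theta\omega)=Z^{p_1}W_{m+1}(\omega)Z^{-p_1}$.

*Step 1: one path carries almost all of the growth.* We claim that for every $M\ge1$,

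$$
\sup_{\omega\in\Omega}\|W_{M-1}\cdots W_0\|\ge\frac{\rho_\infty^{Mh}}{(2Mh+1)(8h+2)^M}.\tag{9}
$$

Fix $\sigma\in\mathcal S_\infty$. Let $\sigma^{m,i}$ be $\sigma$ with all nodes $i'<i$ held in window $m$. For finitely supported $e$, telescoping over $i$ gives the finite sum

$$
U_m(\sigma)e=\mathcal A_{\sigma(mh)}^he+\sum_{i\in\mathbb Z}\Delta_{m,i}(\sigma^{m,i})e.
$$

Apply this in each factor of $U_{M-1}(\sigma)\cdots U_0(\sigma)e$, where $e$ is a unit vector supported at node $0$. In each window, a term of the expansion selects either the first summand or a node $i$. In the second case we mark the window with that node.

Let $m<m'$ be consecutive marked windows of a nonzero term, with nodes $i,i'$. By (6) and (L),

$$
|i'-i|\le(m'-m+1)h\le2h(m'-m).
$$

This also holds for the first marked window $m'$ if we put $m=-1$ and $i=0$. So the selected nodes lie on a path that starts from $0$ at index $-1$ and has steps of size at most $2h$. Counting paths and markings, there are at most $(2(4h+1))^M$ nonzero terms.

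Given such a term, perform on $\sigma$ the holdings that it prescribes: all nodes in an unmarked window, and the nodes $i'<i$ in a window marked with $i$. Mark all windows outside $0,\dots,M-1$, extend the path by constants, and translate so that $p_0=0$. This gives an $\omega\in\Omega$ for which the term has norm at most $\|W_{M-1}\cdots W_0\|$. Since $\mathcal S_\infty$ is translation invariant, we conclude that

$$
\sup_{\sigma\in\mathcal S_\infty}[\Phi_\sigma(Mh,0)]\le(8h+2)^M\sup_{\omega\in\Omega}\|W_{M-1}\cdots W_0\|.
$$

Together with (3), this proves (9).

*Step 2: an ergodic measure.* If none of the windows $0,\dots,M-1$ is marked, put $f_M(\omega):=M\log\phi$. Otherwise let $a$ and $a'$ be the first and last marked ones, and put

$$
f_M(\omega):=\log\|W_{a'}\cdots W_a\|+(M-1-a'+a)\log\phi .
$$

Unmarked factors have norm at most $\phi$. Therefore $f_M\ge\log\|W_{M-1}\cdots W_0\|$ and $f_{M+M'}\le f_M+f_{M'}\circ\theta^M$. By (6) and (L), $f_M$ depends on finitely many coordinates of $\omega$, so it is upper semicontinuous.

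By (F1), (8) and (9), some invariant measure satisfies $\inf_M\frac1M\int f_M\,d\mu>\log(2\phi)$. By Kingman's theorem and ergodic decomposition, we may take $\mu$ ergodic. Then almost surely

$$
\lim_{M\to\infty}\frac{f_M}{M}=\chi:=\inf_M\frac1M\int f_M\,d\mu>\log(2\phi).\tag{10}
$$

*Step 3: the path has nonzero speed.* Since $\chi>\log\phi$, the probability $\delta:=\mu(\varepsilon_0=1)$ is positive. Since $\int f_1\,d\mu\ge\chi>-\infty$, almost surely $W_m\ne0$ for every marked $m$. For each such $m$, a switch of node $p_m$ operates in $I_m$. Consequently a given node serves as $p_m$ for at most $q$ marked windows.

By Birkhoff's theorem, almost surely the marked windows have density $\delta$ in both time directions, and $p_m/m\to\bar v:=\int p_1\,d\mu$ as $m\to\pm\infty$. Hence $p_0,\dots,p_{M-1}$ include at least $(\delta/q-o(1))M$ distinct integers. If $\bar v=0$, these integers would lie in an interval of length $o(M)$. Thus $\bar v\ne0$. This counting argument is what fails on a grid. We assume $\bar v>0$, the other case being its mirror image.

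*Step 4: a matrix cocycle.* For marked $m<m'$, put

$$
H(m',m):=\iota^*Z^{p_{m'}}W_{m'-1}\cdots W_mZ^{-p_m}\iota .
$$

By (6), $W_{m'}=W_{m'}E_{p_{m'}}$. Hence, for marked $m<m'<m''$,

$$
H(m'',m)=H(m'',m')H(m',m).\tag{11}
$$

For marked $m$, let $m^+$ be the next marked window. For fixed $p$ and $\varepsilon$, property (L) shows that $H(m^+,m)$ depends only on the signals of the nodes in

$$
Y_m:=\{i:|i-p_m|\le(m^+-m+1)h\}.
$$

The marked windows have positive density, so $m^+-m=o(|m|)$. Both endpoints of $Y_m$ are therefore $\bar vm+o(|m|)$. So almost surely there is $\kappa\in\mathbb N$ such that, for all marked $m$,

$$
Y_m\subset[-\kappa,\infty)\ \text{ if } m\ge0,\qquad Y_m\subset(-\infty,\kappa]\ \text{ if } m<0.\tag{12}
$$

Within $\mathcal S_\infty$, a single node has only countably many possible signals. We can thus fix $\kappa$ and node signals $\pi_{-\kappa},\dots,\pi_\kappa$ such that

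$$
\Omega_0:=\{\omega:\ \varepsilon_0=1,\ \text{(12) holds},\ \sigma_i=\pi_i\text{ for }|i|\le\kappa\}
$$

has positive measure.

Let $m_1<m_2<\dots$ be the return times of $\omega\in\Omega_0$ to $\Omega_0$. Almost surely $m_l/l\to1/\mu(\Omega_0)$. By (11), the matrices $H_l:=H(m_l,0)$ form a cocycle over the first-return map. We have $\log^+\|H_1\|\le m_1\log c$, which is integrable by Kac's lemma. By (6),

$$
W_{m_l}\cdots W_0=W_{m_l}Z^{-p_{m_l}}\iota H_l\iota^*,
$$

so $\log\|H_l\|\ge f_{m_l+1}-\log c$. Now (10) and (F2) give $\limsup_l m_l^{-1}\log r(H_l)\ge\chi$ almost surely on $\Omega_0$. Since also $p_{m_l}\to\infty$, there are $\omega\in\Omega_0$ and $M\ge1$ with

$$
\theta^M\omega\in\Omega_0,\qquad L:=p_M>2\kappa,\qquad r(H(M,0))>(2\phi)^M.\tag{13}
$$

*Step 5: closing the path.* Let $\tilde\sigma$ be the front with period $(L,Mh)$ that agrees with $\sigma$, at all times, on the nodes $-\kappa\le i<L-\kappa$. Both $\omega$ and $\theta^M\omega$ lie in $\Omega_0$, so $\sigma_{i+L}(k+Mh)=\sigma_i(k)$ for $|i|\le\kappa$ and all $k$. Hence $\tilde\sigma$ agrees with $\sigma$ on all of $[-\kappa,L+\kappa]$.

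By (12), applied to $\omega$ and to $\theta^M\omega$, this interval contains $Y_m$ for every marked $m$ with $0\le m<M$. So the matrices $H(m^+,m)$ for these $m$ do not change when $\sigma$ is replaced by $\tilde\sigma$ in (7). Identity (11) uses only (6), so $H(M,0)$ does not change either.

Thus $\tilde\sigma$, with the marking of $\omega$ on the windows $0,\dots,M-1$, is a test with matrix $H(M,0)$. By (13), its value exceeds $\phi^{1/h}=\beta$. ∎

*Proof of Theorem IV.2.* We have already seen that the right-hand side of (5) is at most $\rho_\infty$. If $\rho_\infty>\rho_{\rm fr}$, the two lemmas give a front of rate greater than $\beta$ for every $\beta\in(\rho_{\rm fr},\rho_\infty)$. This proves (5). The last statement follows from Proposition III.2. ∎

**Corollary IV.5.** Let $d=1$ and let all matrices be rational.

1. There is an algorithm that, given the matrices and a rational $\beta_0\ge\rho_{\rm fr}$, computes $\max\{\beta_0,\rho_\infty\}$ to any prescribed accuracy. In particular, it computes $\rho_\infty$ when $\rho_{\rm fr}=0$.
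2. There is an algorithm that terminates whenever Assumption III.3 holds and $\rho_\infty\ne1$. It returns an admissible dwell time or correctly reports that there is none.

*Proof.* By (L), $c_k:=\sup_{\sigma\in\mathcal S_\infty}[\Phi_\sigma(k,0)]$ is the largest norm in an explicit finite list of rational matrices. By (3) and (4), the computable numbers $\bar\rho_k:=((2k+1)c_k)^{1/k}$ satisfy $\rho_\infty\le\rho_k\le\bar\rho_k$ and tend to $\rho_\infty$.

Tests can be enumerated, and their values are computable. By the two lemmas, the supremum of $\beta_0$ and all these values is $\max\{\beta_0,\rho_\infty\}$. For the first claim, compute these lower bounds and the upper bounds $\max\{\beta_0,\bar\rho_k\}$ until they are close enough.

For the second claim, search in parallel for a $k$ with $\bar\rho_k<1$ and for a test of value greater than $1$. In the first case $k$ is admissible, and in the second no dwell time is. If $\rho_{\rm fr}<1$ and $\rho_\infty\ne1$, one of the searches succeeds. ∎

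### B. Grids

In the plane, a path can keep visiting new nodes at zero asymptotic speed. We now show that this defeats every algorithm.

Let $\mathcal T$ be a finite set of Wang tiles, that is, unit squares with colored edges. A *tiled walk* is a sequence $(z_l,t_l)$ in $\mathbb Z^2\times\mathcal T$ in which consecutive squares share an edge and their tiles have the same color on it. It is a *snake* if the positions $z_l$ are distinct.

**(F4)** (Adleman, Kari, Kari and Reishus [12]; see also [13, Thm. 1 and Prop. 1].) It is undecidable whether $\mathcal T$ admits an infinite snake. The existence of one-way infinite snakes, of two-way infinite snakes, and of snakes of every finite length are equivalent.

**Theorem IV.6.** Let $d\ge2$. From each tile set one can compute a network (1), an abstraction and an interface, all with integer matrices, such that $q=1$, $S=\{0,1\}$,

$$
A_s=A,\qquad B_s=0,\qquad C_s=I,\qquad D^j_s=sD^j,
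$$

and $\mathcal A_s^3=0$ for every topology $s$. Each of these networks satisfies exactly one of the following:

- **(a)** $\rho_\tau=0$ for some finite $\tau$, which is therefore admissible;
- **(b)** there are $\sigma\in\mathcal S_\infty$ and a unit vector $e$ with $|\Phi_\sigma(2m,0)e|\ge4^m$ for all $m$, so that $\rho_\infty\ge2$.

Moreover, within this family:

1. No algorithm decides between (a) and (b).
2. In case (a), the least admissible dwell time is not bounded by any computable function of the tile set.
3. Some network satisfies (b) although every front has rate $0$.

*Proof.* Identify $\mathbb Z^2$ with the first coordinate plane of $\mathbb Z^d$. For each of the four unit vectors $j$ of this plane, define $\Gamma_j\in\{0,1\}^{\mathcal T\times\mathcal T}$ by $\Gamma_j(t,t')=1$ if and only if tile $t$ at position $0$ matches tile $t'$ at position $j$. Put $(\Gamma x)_i:=\sum_j\Gamma_jx_{i+j}$. Each node has state $(x^1_i,x^2_i,x^3_i)\in(\mathbb R^{\mathcal T})^3$ and dynamics

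$$
\begin{aligned}
x^1_i(k+1)&=4\sigma_i(k)\,(\Gamma x^2(k))_i-4x^3_i(k),\\
x^2_i(k+1)&=x^1_i(k),\\
x^3_i(k+1)&=\sigma_i(k)\,(\Gamma x^1(k))_i .
\end{aligned}\tag{14}
$$

This network has the stated form. Take $\hat\Sigma=\Sigma$, $P=I$ and the zero interface, so that the mismatch also obeys (14). Parallel planes are not coupled, and we regard walks in any of them as walks in $\mathbb Z^2$.

Substitution gives, for $k\ge0$,

$$
x^1_i(k+2)=4\big(\sigma_i(k+1)-\sigma_i(k)\big)(\Gamma x^1(k))_i.
$$

For a constant signal, $x^1(k)=0$ for $k\ge2$, and hence $\mathcal A_s^3=0$. In general, the entry of $x^1(k+2m)$ at node $z_m$ and tile $t_m$ equals

$$
4^m\sum x^1_{z_0,t_0}(k)\prod_{l=1}^m\big(\sigma_{z_l}(k+2l-1)-\sigma_{z_l}(k+2l-2)\big),\tag{15}
$$

where the sum runs over the tiled walks $(z_l,t_l)_{0\le l\le m}$ with the given end. Call a walk *active* if its product in (15) is nonzero. This means that $z_l$ operates at time $k+2l-1$ for $1\le l\le m$.

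For $\nu\in\mathbb N\cup\{\infty\}$, call a tiled walk *$\nu$-avoiding* if $z_l\ne z_{l'}$ whenever $0<|l-l'|<\nu$. Thus snakes are the $\infty$-avoiding walks.

*Claim.* If an infinite $\nu$-avoiding walk exists, then the growth in (b) occurs for some $\sigma\in\mathcal S_{2\nu}$. Otherwise $\rho_{2\nu}=0$.

Let $(z_l,t_l)_{l\ge0}$ be such a walk. Put $\sigma(k)=0$ for $k\le0$, let $z_l$ operate at time $2l-1$ for each $l\ge1$, and let no other operation occur. Then $\sigma\in\mathcal S_{2\nu}$. Start from the state whose only nonzero entry is $x^1_{z_0,t_0}(0)=1$. All nonzero terms of (15) with $k=0$ follow the same positions $z_0,\dots,z_m$, so they have the same sign. The given walk contributes one of them. Hence $|x(2m)|\ge4^m$.

If there is no such walk, König's lemma gives an $m$ for which no $\nu$-avoiding walk has $m$ positions. For $\sigma\in\mathcal S_{2\nu}$, the part $(z_l,t_l)_{1\le l\le m}$ of an active walk would be $\nu$-avoiding. So (15) vanishes for all $k\ge0$, and $\Phi_\sigma(2m+1,0)=0$. This proves the claim.

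If $\mathcal T$ has an infinite snake, the claim with $\nu=\infty$ gives (b). Otherwise there is a finite $\nu$ such that no snake has $\nu$ positions. Then no infinite $\nu$-avoiding walk exists, and the claim gives (a). The two cases exclude each other because $\rho_\infty\le\rho_\tau$. Statement 1 now follows from (F4).

For finite $\nu$, the existence of an infinite $\nu$-avoiding walk is decidable. It amounts to finding a cycle in a finite graph, whose vertices are the $\nu$-avoiding walks with $\nu+1$ positions up to translation, and whose edges advance the walk by one step. Suppose that a computable $\nu=\nu(\mathcal T)$ bounded the least admissible dwell time in case (a). Then (a) would be equivalent to $\rho_{2\nu}<1$, which is decidable by the claim. This contradicts statement 1 and proves statement 2.

For statement 3 we use Wang's classical argument that undecidability forces aperiodicity. Call an infinite tiled walk *periodic* if $(z_{l+m},t_{l+m})=(z_l+L',t_l)$ for all $l$, with some $m\ge1$ and $L'\ne0$. It is a snake exactly when $z_0,\dots,z_{m-1}$ are distinct modulo $\mathbb ZL'$. So a search finds a periodic snake whenever one exists. Another search confirms the absence of infinite snakes whenever there are none. By (F4), some tile set must therefore have an infinite snake but no periodic one. Its network satisfies (b).

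Suppose that this network has a front $\sigma$ with period $(L,N)$ and $\rho(\sigma)>0$. By (15), there are arbitrarily long active walks. The operations of $\sigma$, viewed as pairs of a node and a time, fall into finitely many classes modulo $(L,N)$. A long active walk therefore has indices $1\le l<l'$ and an integer $a\ge1$ with

$$
t_{l'}=t_l,\qquad z_{l'}=z_l+aL,\qquad 2(l'-l)=aN.
$$

Repeating this segment gives a periodic tiled walk. By the periodicity of $\sigma$, its successive positions operate at strictly increasing times. Each node operates at most once, so the walk is a snake. This contradicts the choice of $\mathcal T$. ∎

**Remark IV.7.** The failure in case (b) does not depend on our choice of abstraction or on the upper bound in Definition III.1. The concrete outputs starting from $e$ and from $0$ move exponentially far apart, whatever the inputs. No abstract output can stay at bounded distance from both. Hence no abstraction, linear or not, satisfies the output estimate of [2, Prop. III.2] along that signal.

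## V. Example

We consider a chain of the swing equations used in [2], with unit inertia and damping and with the full state as output. In mode 1, bus $i$ is fed by bus $i-1$ through a line with coefficient $l_1=0.9$. In mode 2 the line is open and $l_2=0$. Thus

$$
A_s=\begin{bmatrix}1&1\\-l_s&0\end{bmatrix},\qquad B_s=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_s=I,
$$

and the only coupling, at offset $j=-1$, is $D^j_s=\begin{bmatrix}0&0\\l_s&0\end{bmatrix}$. Conditions (2) hold for the scalar, decoupled abstraction with

$$
\hat A_s=\tfrac12,\quad\hat D^j_s=0,\quad\hat C_s=P=\begin{bmatrix}1\\-1/2\end{bmatrix},\quad Q_s=l_s-\tfrac14,\quad T^j_s=[\,-l_s\ \ 0\,].
$$

We take $\hat u=0$, so $\hat B_s$ and $R_s$ play no role. Choose $K_1=[\,-0.1\ \ {-1}\,]$ and $K_2=[\,-1/16\ \ 1/2\,]$. If $\delta_i$ denotes the angle mismatch, then $e_i(k)=(\delta_i(k),\ \delta_i(k+1)-\delta_i(k))$ and

$$
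\delta_i(k+2)=\begin{cases}0.9\,\delta_{i-1}(k)&\text{if }\sigma_i(k)=1,\\[2pt] \tfrac32\delta_i(k+1)-\tfrac9{16}\delta_i(k)&\text{if }\sigma_i(k)=2.\end{cases}\tag{16}
$$

In every frozen topology, $|\delta_i(k)|\le c\,(0.9)^{k/2}|e(0)|$ with one constant $c$. For buses in mode 2 this holds because the double root $3/4$ is less than $\sqrt{0.9}$. For buses in mode 1 it follows by induction on $k$. By (3), $\rho_{\rm fr}\le\sqrt{0.9}$, so Assumption III.3 holds.

Now consider the following front with period $(2,5)$. For each $m\in\mathbb Z$, bus $2m+1$ closes its line at time $5m$, and bus $2m+2$ opens its line at time $5m+3$. Let $\delta_0(0)=1$, and let all other buses start with zero mismatch.

Suppose that $\delta_{2m}(5m)=a$ and that $e_i(5m)=0$ for all $i>2m$. Then (16) gives

$$
\begin{aligned}
\delta_{2m+1}(5m+2)&=0.9a, &\qquad \delta_{2m+2}(5m+3)&=0,\\
\delta_{2m+2}(5m+4)&=0.81a, & \delta_{2m+2}(5m+5)&=1.215a .
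\end{aligned}
$$

The line of bus $2m+3$ stays open until time $5m+5$, so $e_i(5m+5)=0$ for all $i>2m+2$. By induction, $\delta_{2m}(5m)=1.215^m$ for all $m\ge0$. Therefore

$$
\rho_\infty\ge\rho(\sigma)\ge1.215^{1/5}>1.03.
$$

Every frozen topology admits a simulation function and each breaker operates only once, yet no dwell time is admissible for this interface.

## VI. Conclusions

We asked when slow, independent switching preserves the simulation functions of the frozen topologies of an infinite lattice of identical linear subsystems. On chains and strips, periodic fronts give an exact criterion. For rational data it can be checked except at the critical rate $\rho_\infty=1$. On grids, fronts can miss exponential growth, the existence of a dwell time is undecidable, and the least dwell time has no computable bound. Any terminating sufficient test for grids must therefore reject some networks that do have an admissible dwell time.

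For chains, we have not settled decidability at the critical rate or bounded the running time of the algorithm. We have also kept the interface fixed, and choosing it so as to minimize $\rho_\infty$ remains open.

## References

[1] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, pp. 566–571, 2009.

[2] M. Sharifi, A. Swikir, N. Noroozi, and M. Zamani, "Compositional construction of abstractions for infinite networks of switched systems," arXiv:2109.13832.

[3] M. Sharifi, A. Swikir, N. Noroozi, and M. Zamani, "Compositional construction of abstractions for infinite networks of discrete-time switched systems," arXiv:2101.08873.

[4] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, pp. 1413–1431, 1996.

[5] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision Control*, 1999, pp. 2655–2660.

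[6] G. Yang and D. Liberzon, "A Lyapunov-based small-gain theorem for interconnected switched systems," *Syst. Control Lett.*, vol. 78, pp. 47–54, 2015.

[7] A. Swikir and M. Zamani, "Compositional synthesis of symbolic models for networks of switched systems," *IEEE Control Syst. Lett.*, vol. 3, pp. 1056–1061, 2019.

[8] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[9] V. S. Shulman and Yu. V. Turovskii, "Application of topological radicals to calculation of joint spectral radii," arXiv:0805.0209.

[10] I. D. Morris, "The generalised Berger–Wang formula and the spectral radius of linear cocycles," *J. Funct. Anal.*, vol. 262, pp. 811–824, 2012; arXiv:0906.2915.

[11] E. Jeandel, "Computability of the entropy of one-tape Turing machines," in *Proc. STACS*, 2014.

[12] L. Adleman, J. Kari, L. Kari, and D. Reishus, "On the decidability of self-assembly of infinite ribbons," in *Proc. 43rd IEEE Symp. Found. Comput. Sci.*, 2002, pp. 530–537.

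[13] N. Aubrun and N. Bitar, "Domino snake problems on groups," arXiv:2307.12655.

[14] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, pp. 135–140, 2000.

[15] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[16] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, pp. 210–239, 2005.

[17] E. B. Davies, "Spectral theory of pseudo-ergodic operators," *Comm. Math. Phys.*, vol. 216, pp. 687–704, 2001.
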